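# Spatial voting along multiple issues: The optimal plurality constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority rule rarely selects a winner when voters compare proposals along two or more issues. One relaxation gives the incumbent an advantage: a point $p$ is a $\beta$-plurality point if, for every challenger $q$, at most half of the voters $x$ satisfy $\|q-x\|<\beta\|p-x\|$. In the plane, the largest $\beta$ that can always be attained is $\sqrt3/2$. The same value has been conjectured in every dimension $d\ge 3$, where the best guarantee we know of is $\max\{1/\sqrt d,\,0.557\}$. We prove this conjecture. The best plurality point can be viewed as a Blackwell winner, in the sense of multi-criteria preference learning: it minimizes the worst-case distance of a score vector from a target set.

The main technical result is a dimension-free version of Jung's theorem: if each of several unit balls contains a strict majority of the voters, then their centers lie in a ball of radius $2/\sqrt3$. We also obtain a sharp centerpoint theorem for cones, and an algorithm that approaches the optimal constant in time linear in the dimension. Finally, we determine the best possible factor for aggregating estimates in a Hilbert space when more than half of them are accurate.

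## 1 Introduction

Political scientists and economists have long represented proposals as points in a Euclidean space, with one coordinate for each issue [Bla48, Dow57]. Each voter has an ideal point and prefers the nearer of two proposals. With a single issue, no majority can overturn the median. With two or more issues, an unbeaten proposal exists only under restrictive symmetry conditions [Plo67].

Aronov, de Berg, Gudmundsson and Horton [ABGH21] proposed a way to measure this failure. Suppose that a voter abandons the incumbent only for a challenger whose distance is less than $\beta$ times that of the incumbent. Let $\beta_d^*$ be the supremum of those $\beta\le1$ for which every electorate in $\mathbb R^d$ has an unbeaten point. They proved that $\beta_2^*=\sqrt3/2$ and that
$$1/\sqrt d\;\le\;\beta_d^*\;\le\;\sqrt3/2\qquad\text{for } d\ge3,$$
and left the exact value open. Filtser and Filtser [FF21] established the dimension-free lower bound $0.557$, and conjectured that $\beta_d^*=\sqrt3/2$ for every $d\ge3$.

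**Limits of overlapping majorities.** A natural approach uses the fact that any two majorities share a voter. An example shows why this cannot suffice. Take a regular tetrahedron with edge length $2$, and put one voter at the midpoint of each edge. The unit balls around the four vertices overlap in pairs, and each contains exactly half of the voters. They acquire a common point only after being enlarged by the factor $\sqrt{3/2}\approx1.225$. As we will see, the conjecture requires the factor $2/\sqrt3\approx1.155$ as soon as each ball contains *more* than half of the voters, however small the margin.

What distinguishes a strict majority from a tie? Our answer is a count. The tetrahedron uses six voters to hold four balls together. If $m$ balls contain strict majorities, then they still do so after a reweighting that leaves at most $m$ voters. On the other hand, we show that an extremal configuration needs at least $m$ voters. A certain matrix is therefore square, and this forces the sharp constant.

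**Contributions.** We prove that $\beta_d^*=\sqrt3/2$ for all $d\ge2$. To state the result, we adapt the Blackwell winner of Bhatia, Pananjady, Bartlett, Dragan and Wainwright [BPB+21]. Their idea is to keep one score for each criterion, to specify a target set of acceptable score vectors, and to minimize the worst-case distance to that set when it cannot be achieved. Section 3 shows that spatial voting has this form. Section 4 states the sharp bound, a strengthening for cones, and an algorithm. Section 5 applies the bound to robust aggregation. All proofs are in the appendices.

## 2 Related work

Our results draw on voting theory, vector-valued games, robust statistics and discrete geometry.

**Winners in spatial voting.** The papers [ABGH21, FF21] are the closest to ours. The upper bound $\sqrt3/2$ is due to Aronov et al., and the use of Apollonius balls and their tangent cones also goes back to their work. Kellerhals and Peters [KP25] relate plurality points to proportional clustering [CFLM19, MS20] with a single center. A different response to the absence of a majority winner is to elect several candidates; see [JMW20, SNL25], and [AH26] for planar elections.

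**Target sets in vector-valued games.** Blackwell [Bla56] introduced target sets for repeated games. Bhatia et al. [BPB+21] used them in a one-shot problem to extend the von Neumann winner [DHS+15] to multiple criteria, and showed that the resulting objective is convex. In their setting the decision is a lottery and the scores are winning probabilities. Here the decision is a point and the scores are normalized displacements. We borrow their solution concept to state our results, and our objective is likewise convex. They do not consider spatial voting.

**Robust aggregation.** Suppose that more than half of a list of estimates lie within distance $r$ of an unknown point. The rule of Nemirovski and Yudin [NY83] locates that point to within $3r$, and the center of a smallest majority ball does so to within $2r$. Hsu and Sabato [HS16] study such factors in metric, Banach and Hilbert spaces. Minsker [Min15] analyzes the geometric median, whose guarantee deteriorates as the majority becomes narrow.

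**Radii, stresses and designs.** Extending Jung's theorem [Jun01], Grünbaum [Grü59] showed that pairwise intersecting balls in $\mathbb R^d$ have a common point after enlargement by $\sqrt{2d/(d+1)}$. Together with Proposition 1 below, this already gives $\beta_d^*>1/\sqrt2$. Our proof of the sharp bound uses two further known ideas. The first is to maximize variance under distance constraints and to read the multipliers as a Markov chain [SBXD06, GHW08]. The second is the rank proof of Fisher's inequality [Bos49], together with Ryser's observation [Rys50] that the dual of a square design is again a design.

## 3 Framework for voting along multiple issues

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(c,r)$ is a closed ball, and $\Delta_m$ is the probability simplex on $[m]=\{1,\dots,m\}$. We write
$$C:=2/\sqrt3 .$$

### 3.1 Spatial model for comparisons

An *electorate* consists of points $x_1,\dots,x_n\in\mathbb R^d$ and weights $\mu\in\Delta_n$. For a set of voters or a region $A$, we write $\mu(A)$ for its total weight.

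For $\beta\in(0,1]$, a point $p\in\mathbb R^d$ is a *$\beta$-plurality point* if
$$\mu\{j:\ \|q-x_j\|<\beta\|p-x_j\|\}\le\tfrac12\qquad\text{for every } q\in\mathbb R^d. \tag{1}$$

Here ties favor the incumbent. One may instead let tied voters abstain, and require that the voters in (1) weigh no more than those satisfying the reverse strict inequality. That condition implies (1), and (1) implies that condition for every smaller $\beta$. The two conventions therefore give the same $\beta_d^*$.

If a single location carries more than half of the weight, then it is a $1$-plurality point. We exclude this case whenever we use the game defined next.

### 3.2 Blackwell winner

Define the *majority radius* of a point $c\in\mathbb R^d$ by
$$r(c):=\min\{r\ge0:\ \mu(B(c,r))>\tfrac12\}.$$
This function is positive and $1$-Lipschitz, and it tends to infinity with $\|c\|$. Hence it has a positive minimum $r_{\min}$.

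Consider the game in which we choose $p$, an opponent chooses $c$, and the *score vector* is $(p-c)/r(c)$. This vector has one coordinate for each issue and is affine in $p$. The *target set* is the unit ball $S=B(0,1)$. Following [BPB+21], a *Blackwell winner* is a point
$$p^*\in\arg\min_{p\in\mathbb R^d}V(p),\qquad\text{where}\quad V(p):=\sup_{c\in\mathbb R^d}\ \operatorname{dist}\Big(\frac{p-c}{r(c)},\,S\Big). \tag{2}$$

**Proposition 1.**

*(a) The function $V$ is finite, convex and $(1/r_{\min})$-Lipschitz, and it attains its minimum.*

*(b) For each $\beta\in(0,1]$, a point $p$ is a $\beta$-plurality point if and only if $V(p)\le 1/\beta-1$.*

Thus the target set is achievable exactly when majority rule has an unbeaten point. Otherwise, a Blackwell winner attains the largest possible $\beta$ for the given electorate.

**Example: Voting along a single issue.** When $d=1$, a weighted median lies in every closed interval of weight greater than one half. Its score lies in $S$ against every opponent, so it is a Blackwell winner with value zero. ♣

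**Example: Three voters in the plane.** Let $x_1,x_2,x_3$ be unit vectors with sum zero and equal weights. Each opponent $c_j=-2x_j$ has $r(c_j)=\sqrt3$. Every point $p$ is at distance at least $2$ from one of these opponents, so $V(p)\ge C-1$. This is the equilateral example of [ABGH21]. ♣

## 4 Guarantees and computational approaches

We now show that no electorate, in any dimension, is worse than the three voters above.

### 4.1 Upper bounds on the value of the Blackwell winner

**Theorem 1.** *For every electorate in every dimension, a Blackwell winner satisfies $V(p^*)\le C-1$. Equivalently,*
$$\|p^*-c\|\le\frac{2}{\sqrt3}\,r(c)\qquad\text{for all } c\in\mathbb R^d. \tag{3}$$
*In particular, $p^*$ is a $(\sqrt3/2)$-plurality point.*

Theorem 1 rests on an inequality for balls of equal radius.

**Theorem 2.** *Consider an electorate in $\mathbb R^d$, and points $c_1,\dots,c_m$ with $\mu(B(c_i,1))>1/2$ for every $i$. Then every $\lambda\in\Delta_m$ satisfies*
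$$\operatorname{Var}_\lambda(c):=\sum_i\lambda_i\|c_i\|^2-\Big\|\sum_i\lambda_ic_i\Big\|^2\ \le\ \frac43. \tag{4}$$

The maximum of the left-hand side over $\lambda$ is the squared radius of the smallest ball containing the centers. So the centers obey the planar Jung bound for sets of diameter $2$, whatever the dimension.

To pass from equal to unequal radii, we look at the voters from the winner's position. Call a unit vector $u$ a *majority direction* at $p$ if
$$\mu\big\{j:\ \langle x_j-p,u\rangle>\tfrac12\|x_j-p\|\big\}>\tfrac12. \tag{5}$$
In words, the open cone with apex $p$, axis $u$ and half-angle $60^\circ$ contains a strict majority. Let $U(p)$ be the set of majority directions at $p$.

**Corollary 1.** *For every electorate and every point $p$, we have $0\notin\operatorname{conv}U(p)$.*

In a min-max problem such as (2), the worst opponents must surround the optimal point. If the value exceeded $C-1$, they would all lie in majority directions, and Corollary 1 rules this out. Appendix A.4 gives the details.

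### 4.2 Matching lower bounds

The planar example embeds in every $\mathbb R^d$ with $d\ge2$. There are also extremal electorates that use all $d$ issues.

**Proposition 2.** *For every $d\ge2$, there is an electorate of $2d-1$ equally weighted voters that affinely spans $\mathbb R^d$ and satisfies $\min_pV(p)=C-1$.*

Combining Theorem 1 with Propositions 1 and 2 settles the conjecture.

**Corollary 2.** *For every $d\ge2$, we have $\beta_d^*=\sqrt3/2$.*

### 4.3 A centerpoint theorem for cones

When $\beta=\sqrt3/2$, the voters in (1) lie in an open cone of half-angle $60^\circ$ with apex $p$. One can in fact control the weight of the entire cone.

**Theorem 3.** *Every electorate in $\mathbb R^d$ has a point $p$ such that each open circular cone with apex $p$ and half-angle $60^\circ$ has weight at most $1/2$. For $d\ge2$, the statement is false for every larger half-angle.*

Erickson, Hurtado and Morin [EHM09] studied such theorems for the complementary cones, which they call wedges. They obtained tight bounds in the plane and partial results in higher dimensions. In their language, Theorem 3 says that wedges of aperture $240^\circ$ guarantee depth one half in every dimension. The proof uses Brouwer's theorem, and we do not claim that this point minimizes $V$.

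### 4.4 Computing a plurality point

Problem (2) is convex, but it has infinitely many opponents. To reach the guarantee of Theorem 1 up to a small error, it suffices to test opponents determined by a bounded number of voters.

**Theorem 4.** *For every $\epsilon\in(0,1/2]$, a point $p$ with $V(p)\le C-1+\epsilon$ can be computed using $d\cdot n^{O(1/\epsilon^2)}$ real arithmetic operations, comparisons and square roots. This point is a $(\sqrt3/2-\epsilon)$-plurality point.*

The algorithm, given in Appendix B.2, makes at most $22/\epsilon^2$ projections onto balls.

## 5 Application to robust aggregation

Suppose now that $x_1,\dots,x_n$ are estimates of an unknown parameter $\theta$. Taking $c=\theta$ in (3) gives an error bound.

**Corollary 3.** *Let $H$ be a real Hilbert space. For any $x_1,\dots,x_n\in H$, there is a point $\hat x$, depending only on these points, with the following property. Whenever $\theta\in H$ and $r\ge0$ satisfy $\|x_j-\theta\|\le r$ for more than half of the indices $j$, we have*
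$$\|\hat x-\theta\|\le\frac2{\sqrt3}\,r.$$
*If $\dim H\ge2$, no rule achieves a smaller constant, even if it is given $r$ and two thirds of the estimates are accurate.*

For example, suppose that the estimates are independent, and that each is within $r$ of $\theta$ with probability at least $1/2+\gamma$. By Hoeffding's inequality, the conclusion holds on an event of probability at least $1-e^{-2n\gamma^2}$. The rule needs to know neither $r$ nor $\gamma$.

For comparison, when a fraction $\alpha<1/2$ of the estimates may be inaccurate, Minsker's factor for the geometric median is $(1-\alpha)/\sqrt{1-2\alpha}$ [Min15]. This equals $2/\sqrt3$ at $\alpha=1/3$ and diverges as $\alpha\to1/2$. Corollary 3 shows that the optimal factor stays equal to $2/\sqrt3$ on the whole range $1/3\le\alpha<1/2$.

## 6 Discussion and future work

We showed that the advantage an incumbent needs under majority rule is the same for any number of issues as for two. The question reduced to a convex problem, and the sharp constant came from counting voters in an extremal configuration.

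Several questions remain. Can the constant $\sqrt3/2$ be approached in time polynomial in $n$, $d$ and $1/\epsilon$? What is the sharp form of Theorem 2 when the threshold $1/2$ is replaced by one that is at least $2/3$? Does the argument extend to proportional clustering with several centers?

# Appendices

## A Proof of main results

### A.1 Proof of Proposition 1

**Part (a).** We have $V(p)=\sup_c\big(\|p-c\|/r(c)-1\big)_+$. Each term is convex and $(1/r_{\min})$-Lipschitz in $p$. The ball $B(c,r(c))$ contains a voter, so each term is at most $\max_j\|p-x_j\|/r_{\min}$. Hence $V$ is finite, convex and Lipschitz. Any single term tends to infinity with $\|p\|$, so the minimum is attained.

**Part (b).** Translate so that $p=0$, and first let $\beta<1$. Write the challenger as $q=(1-\beta^2)c$. Expanding both sides gives
$$\|q-x\|^2-\beta^2\|x\|^2=(1-\beta^2)\big(\|x-c\|^2-\beta^2\|c\|^2\big).$$
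Thus the voters in (1) are those in the open ball with center $c$ and radius $\beta\|c\|$. This ball has weight at most $1/2$ if and only if $\beta\|c\|\le r(c)$. Requiring this for all $c$ is the same as requiring $V(p)\le1/\beta-1$.

Since there are finitely many voters, $p$ is a $1$-plurality point if and only if it is a $\beta$-plurality point for all $\beta<1$. This gives the case $\beta=1$. ∎

### A.2 Proof of Theorem 2

Fix $d$. A *counterexample* consists of an electorate in $\mathbb R^d$, sets $A_1,\dots,A_m\subseteq[n]$ with $\mu(A_i)>1/2$, points $c_1,\dots,c_m$ satisfying
$$\|c_i-x_j\|\le1\qquad\text{whenever } j\in A_i, \tag{6}$$
and a vector $\lambda\in\Delta_m$ with $\operatorname{Var}_\lambda(c)>4/3$. Suppose that a counterexample exists, and take one with $m$ as small as possible. Clearly $m\ge2$.

**Reducing the number of voters.** For each voter $j$, define $a_j\in\mathbb R^m$ by $(a_j)_i=\mathbb I[j\in A_i]-1/2$. Every coordinate of $\sum_j\mu_ja_j$ is positive. By Carathéodory's theorem for cones, this vector is a nonnegative combination of at most $m$ of the vectors $a_j$. Normalizing the coefficients gives new weights under which every $A_i$ still has weight greater than $1/2$.

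Discard the voters of weight zero and those in no $A_i$, and normalize again. We may therefore assume that every voter belongs to some $A_i$ and that
$$n\le m. \tag{7}$$

**Choosing an extremal configuration.** Keep the sets $A_i$ and the weights $\mu$ fixed. Maximize $\operatorname{Var}_\lambda(c)$ over $\lambda\in\Delta_m$ and over all positions of the points $c_i$ and $x_j$ satisfying (6). Any two sets $A_i$ intersect, so all points lie within distance $3$ of $c_1$. The feasible set is thus compact up to translation, and the maximum is attained. Call it $R^2$, and set
$$\sigma:=1-\frac1{R^2}.$$
Since $R^2>4/3$, we have $1/4<\sigma<1$. We will derive the contradiction $\sigma\le1/4$.

Take a maximizer, and translate it so that $\sum_i\lambda_ic_i=0$. It has three properties.

1. Every $\lambda_i$ is positive. Otherwise, deleting $i$ would give a smaller counterexample.
2. Every $c_i$ has norm $R$. Indeed, the partial derivative of the variance with respect to $\lambda_i$ is $\|c_i\|^2$. These derivatives are equal at an interior maximum on the simplex, and their $\lambda$-average is $R^2$.
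3. The points $c_i$ are affinely independent. Otherwise, Carathéodory's theorem would express $0$ as a convex combination of fewer than $m$ of them. By property 2, that combination would have variance $R^2$, giving a smaller counterexample.

**First-order conditions.** Now fix $\lambda$, and write the constraints (6) as $\|c_i-x_j\|^2\le1$. Shrinking all points toward the origin decreases every tight constraint at a strictly positive rate. This is the Mangasarian–Fromovitz constraint qualification, so the Karush–Kuhn–Tucker conditions hold at the maximizer.

Write the multipliers as $R^2w_{ij}$, with $w_{ij}=0$ for $j\notin A_i$. Then $w_{ij}\ge0$, we have $\|c_i-x_j\|=1$ whenever $w_{ij}>0$, and
$$\lambda_ic_i=R^2\sum_jw_{ij}(c_i-x_j)\qquad\text{for each } i, \tag{8}$$
$$0=\sum_iw_{ij}(c_i-x_j)\qquad\text{for each } j. \tag{9}$$

Let $\pi_j:=\sum_iw_{ij}$ and $J:=\{j:\pi_j>0\}$. For $i\in[m]$ and $j\in J$, define
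$$P_{ji}:=\frac{w_{ij}}{\pi_j}\qquad\text{and}\qquad Q_{ij}:=\frac{w_{ij}}{\lambda_i}.$$
The next two lemmas describe these matrices. We prove them at the end of this subsection.

**Lemma 1.** *The rows of $P$ and $Q$ are probability vectors, all their entries are at most $1/2$, and*
$$\sum_iP_{ji}c_i=x_j,\qquad\sum_{j\in J}Q_{ij}x_j=\sigma c_i. \tag{10}$$

**Lemma 2.** *The matrices $P$ and $Q$ are square, and*
$$QP=\sigma I+(1-\sigma)\mathbf 1\lambda^\top,\qquad PQ=\sigma I+(1-\sigma)\mathbf 1\pi^\top. \tag{11}$$

**Completing the proof.** Fix any $j\in J$. Let $a\ge b$ be the two largest entries in column $j$ of $Q$, located in distinct rows $i_1$ and $i_2$ respectively.

The $(j,j)$ entry of $PQ$, together with $P_{ji_1}\le1/2$, gives
$$\sigma+(1-\sigma)\pi_j=\sum_iP_{ji}Q_{ij}\le P_{ji_1}a+(1-P_{ji_1})b\le\frac{a+b}2. \tag{12}$$
The $(i_1,i_2)$ entry of $QP$ gives
$$(1-\sigma)\lambda_{i_2}\ge Q_{i_1j}P_{ji_2}=ab\,\frac{\lambda_{i_2}}{\pi_j},$$
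so that $(1-\sigma)\pi_j\ge ab$. Substituting into (12) and using $a,b\le1/2$, we obtain
$$\sigma\le\frac{a+b}2-ab=\frac14-\Big(\frac12-a\Big)\Big(\frac12-b\Big)\le\frac14.$$
This is the required contradiction. ∎

#### A.2.1 Proof of Lemma 1

The rows of $P$ sum to one by definition, and (9) gives the first identity in (10). Consequently, for $j\in J$,
$$1=\sum_iP_{ji}\|c_i-x_j\|^2=R^2-\|x_j\|^2.$$
Whenever $w_{ij}>0$, the relation $\|c_i-x_j\|=1$ therefore yields
$$\langle c_i,x_j\rangle=\|x_j\|^2=R^2-1=\sigma R^2. \tag{13}$$
In particular, $\langle c_i,c_i-x_j\rangle=1$ for such pairs. Taking the inner product of (8) with $c_i$ gives $\lambda_i=\sum_jw_{ij}$, so the rows of $Q$ sum to one. Dividing (8) by $\lambda_iR^2$ then gives the second identity in (10).

For the entry bounds, we use a consequence of the triangle inequality: if a convex combination of vectors of equal positive length is zero, then no coefficient exceeds $1/2$. By (10),
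$$\sum_iP_{ji}(c_i-x_j)=0\qquad\text{and}\qquad\sum_{j\in J}Q_{ij}(x_j-\sigma c_i)=0.$$
In the first sum, every vector with a positive coefficient has length one. In the second sum, (13) shows that every such vector has squared length
$$\sigma R^2-2\sigma^2R^2+\sigma^2R^2=\sigma(1-\sigma)R^2=\sigma>0.$$
Both bounds follow. ∎

#### A.2.2 Proof of Lemma 2

By (10) and $\sum_k\lambda_kc_k=0$, we have
$$\sum_k(QP)_{ik}c_k=\sigma c_i=\sigma c_i+(1-\sigma)\sum_k\lambda_kc_k .$$
The first and last expressions are convex combinations of affinely independent points, so their coefficients agree. This proves the first identity in (11).

The eigenvalues of $QP$ are therefore $1$ and $\sigma$, so this matrix has rank $m$. It follows that $|J|\ge m$. By (7), we conclude that $|J|=m$, and that $P$ and $Q$ are square and invertible.

Finally, we have $P\mathbf 1=\mathbf 1$, and $\pi^\top P=\lambda^\top$ because $\sum_jw_{ij}=\lambda_i$. Hence
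$$PQ=P(QP)P^{-1}=\sigma I+(1-\sigma)(P\mathbf 1)(\lambda^\top P^{-1})=\sigma I+(1-\sigma)\mathbf 1\pi^\top .\qquad∎$$

### A.3 Proof of Corollary 1

Suppose that $\sum_i\lambda_iu_i=0$ for some $u_1,\dots,u_m\in U(p)$ and $\lambda\in\Delta_m$. Let $y_j=(x_j-p)/\|x_j-p\|$, with $y_j=0$ if $x_j=p$. By (5), each set $A_i=\{j:\langle y_j,u_i\rangle>1/2\}$ has weight greater than $1/2$.

There are finitely many pairs $(i,j)$, so we can choose $s\in(1/2,1)$ with $\langle y_j,u_i\rangle\ge s$ whenever $j\in A_i$. Let $K=(1-s^2)^{-1/2}$. Move voter $j$ to the point $Ksy_j$, and set $c_i=Ku_i$. For $j\in A_i$,
$$\|c_i-Ksy_j\|^2\le K^2(1+s^2-2s^2)=1.$$
However, $\operatorname{Var}_\lambda(c)=K^2>4/3$, which contradicts Theorem 2. ∎

### A.4 Proof of Theorem 1

It suffices to show that the balls $B(c,Cr(c))$, for $c\in\mathbb R^d$, have a common point. Such a point has value at most $C-1$, and hence so does $p^*$. By compactness, it is enough to consider finitely many opponents $c_1,\dots,c_m$.

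Let $p$ minimize $\max_i\|p-c_i\|/r(c_i)$, so that $p$ is a Blackwell winner against these opponents. Let $K$ be the minimum, and suppose that $K>C$. Translate so that $p=0$. Define
$$I=\{i:\|c_i\|=Kr(c_i)\},\qquad u_i=c_i/\|c_i\|\quad\text{for } i\in I.$$

We first note that $0\in\operatorname{conv}\{u_i:i\in I\}$. Otherwise, some vector $z$ has $\langle z,u_i\rangle>0$ for all $i\in I$. A small step along $z$ would then decrease every maximal term, contradicting the choice of $p$.

Next, let $s=\sqrt{1-K^{-2}}$, which exceeds $1/2$. Take $i\in I$ and $x\in B(c_i,r(c_i))$. Then $x\ne0$, because $K>1$. Expanding $\|x-c_i\|^2\le\|c_i\|^2/K^2$ gives
$$2\langle x,c_i\rangle\ge\|x\|^2+s^2\|c_i\|^2\ge2s\|x\|\,\|c_i\|.$$
Thus $\langle x,u_i\rangle>\|x\|/2$. The ball $B(c_i,r(c_i))$ contains a strict majority, so $u_i\in U(p)$ for every $i\in I$. This contradicts Corollary 1, and therefore $K\le C$.

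The last assertion of the theorem follows from Proposition 1(b). ∎

### A.5 Proof of Proposition 2

Let $e$ be a unit vector. Let $v_1,\dots,v_d$ be the vertices of a regular simplex in $e^\perp$, each of norm one and with sum zero. Place $d-1$ voters at $e$, and one voter at each of the points
$$x_j=-\tfrac12e+\tfrac{\sqrt3}2v_j,\qquad j\in[d].$$
These locations affinely span $\mathbb R^d$.

Consider the opponents $c_0=-2e$ and $c_j=e+\sqrt3\,v_j$ for $j\in[d]$. Direct calculation gives
$$\|c_0-x_j\|^2=\|c_j-x_j\|^2=\|c_j-e\|^2=3.$$
Each opponent thus has at least $d$ of the $2d-1$ voters within distance $\sqrt3$.

All the opponents have norm $2$, and $\frac13c_0+\frac2{3d}\sum_{j\in[d]}c_j=0$. With these weights, the average of $\|p-c_i\|^2$ is $\|p\|^2+4$. So every $p$ is at distance at least $2$ from some opponent, and $V(p)\ge C-1$. Theorem 1 gives equality at the minimum. ∎

## B Proofs of additional results

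### B.1 Proof of Theorem 3

We must find $p$ with $U(p)=\emptyset$. Suppose that there is no such point. Let $M=\max_j\|x_j\|$, and fix $L>3M$.

For each unit vector $u$, the set $O_u=\{p:u\in U(p)\}$ is open, because (5) involves finitely many strict inequalities. Choose finitely many sets $O_{u_k}$ covering $B(0,L)$, and a continuous partition of unity $(\phi_k)$ subordinate to them. Then
$$g(p):=\sum_k\phi_k(p)u_k$$
is continuous and lies in $\operatorname{conv}U(p)$. By Corollary 1, it never vanishes.

By Brouwer's theorem, the map $p\mapsto Lg(p)/\|g(p)\|$ has a fixed point $p$ in $B(0,L)$. This point satisfies $\|p\|=L$ and $\langle p,g(p)\rangle>0$. On the other hand, for each $u\in U(p)$, some voter satisfies
$$\langle x_j-p,u\rangle>\tfrac12\|x_j-p\|\ge\tfrac12(L-M).$$
Hence $\langle p,u\rangle<M-(L-M)/2<0$. Averaging gives $\langle p,g(p)\rangle<0$, a contradiction.

For sharpness, take three equally weighted voters at the vertices of an equilateral triangle. Among any three unit vectors, two form an angle of at most $120^\circ$. So from any point $p$ other than a vertex, two voters lie in a closed cone of half-angle $60^\circ$. The same is clearly true when $p$ is a vertex. Every wider open cone with the same axis contains both voters. ∎

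### B.2 Proof of Theorem 4

The algorithm is a relaxation method [MS54]. Its test points come from Maurey's sampling argument [Pis81]. Set
$$K=C+\epsilon,\qquad\gamma=\frac{K^2}{K^2-1}\le4,\qquad\ell=\lceil(24/\epsilon)^2\rceil,$$
and define
$$T(p):=\Big\{p+\gamma\Big(\frac1\ell\sum_{k=1}^\ell x_{j_k}-p\Big):\ j_1,\dots,j_\ell\in[n]\Big\}.$$

**Algorithm 1.**

1. Initialize $p$ at a voter location with the smallest majority radius.
2. While some $c\in T(p)$ satisfies $\|p-c\|\ge(C+\epsilon/2)\,r(c)$, replace $p$ by its projection onto $B(c,Cr(c))$.
3. Return $p$.

**Establishing correctness.** Suppose that $V(p)>K-1$. We show that the loop does not stop at $p$.

There is a point $c_0$ with $\|p-c_0\|>Kr(c_0)$. Let $A$ be the set of voters in $B(c_0,r(c_0))$, and define
$$h(c)=\max_{j\in A}\big\{K^2\|x_j-c\|^2-\|p-c\|^2\big\}.$$
Since $K>1$, this is a maximum of strongly convex quadratics. Let $c$ be its minimizer, so that $h(c)\le h(c_0)<0$. With $\rho=\max_{j\in A}\|x_j-c\|$, we have $\rho\ge r(c)>0$ and $\|p-c\|>K\rho$.

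At the minimizer, a convex combination of the gradients of the quadratics vanishes. Thus $K^2(c-\bar x)=c-p$, where $\bar x$ is the mean of some distribution on the voters in $A$. Equivalently, $c=p+\gamma(\bar x-p)$.

This distribution has variance at most $\rho^2$. The average of $\ell$ independent draws from it has mean squared distance at most $\rho^2/\ell$ from $\bar x$. Hence some $c'\in T(p)$ satisfies
$$\|c'-c\|\le4\rho/\sqrt\ell\le\eta\rho,\qquad\text{where }\eta=\epsilon/6.$$
Since $r(c')\le(1+\eta)\rho$ and $K+1<3$, we obtain
$$\frac{\|p-c'\|}{r(c')}\ge\frac{K-\eta}{1+\eta}\ge K-(K+1)\eta\ge C+\frac\epsilon2 .$$

The returned point therefore has $V(p)\le K-1$. Since $1/K\ge\sqrt3/2-\epsilon$, Proposition 1(b) gives the plurality guarantee.

**Bounding the running time.** A voter inside a smallest majority ball has majority radius at most $2r_{\min}$. By (3), the initial point is thus within $2Cr_{\min}$ of $p^*$.

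Again by (3), every ball used in step 2 contains $p^*$. Each projection moves $p$ by at least $\epsilon r_{\min}/2$, so it decreases $\|p-p^*\|^2$ by at least $\epsilon^2r_{\min}^2/4$. There are consequently at most $16C^2/\epsilon^2<22/\epsilon^2$ projections.

Each pass examines at most $n^\ell$ test points, at a cost of $O((\ell+n)d+n\log n)$ operations per point. This gives the stated bound. ∎

### B.3 Proof of Corollary 3

If more than half of the estimates coincide, take their common value. It belongs to every ball that contains a majority.

Otherwise, let $\hat x$ be a Blackwell winner for the equally weighted estimates, computed within their affine hull. Let $\theta_0$ be the projection of $\theta$ onto that hull, and let $t=\|\theta-\theta_0\|$. More than half of the estimates lie within $\sqrt{r^2-t^2}$ of $\theta_0$. By (3),
$$\|\hat x-\theta\|^2=\|\hat x-\theta_0\|^2+t^2\le\tfrac43(r^2-t^2)+t^2\le\tfrac43r^2.$$

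For optimality, take the three points from the second example in Section 3.2, with $r=\sqrt3$. Each of the three choices $\theta=-2x_j$ makes two of the estimates accurate, and every output is at distance at least $2$ from one of these choices. ∎
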